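# The Price of Egoistic Stability Constraints in Distributed Model Predictive Control of Linear Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much cooperation is lost when each agent certifies stability with its own (egoistic) cost, as in the self-triggered scheme of Chen and Li. The agents are linear, dynamically decoupled and unconstrained. The loss is the ratio of the disturbance-free quadratic team cost to the centralized optimum, in the worst case over initial states and undirected graphs of Laplacian norm at most $q$. First, for every stabilizable model shared by all agents, the best egoistic controller with unlimited communication has exactly the same worst-case ratio as the best controller with no communication. A Riccati formula gives this ratio. Then, for $M$ identical agents, the worst loss over all models and coupling strengths is shown to be $M$. Finally, certificates may depend on the initial states within $h$ hops. The exact loss is found for the worst identical and the worst heterogeneous models, and $h$ initial rounds of messages attain it.

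## 1 Introduction

Distributed model predictive control (DMPC) lets the agents of a multi-agent system pursue a common objective through local optimization and the exchange of predictions [1]. Stability is hard to certify when the predictions arrive asynchronously. Following [2], Chen and Li [3] split each local objective into an *egoistic* regulation cost and an *altruistic* disagreement cost. They optimize the sum, but use only the egoistic part as a Lyapunov function. Their trigger conditions thereby contain no neighbor terms. They give no bound on the team cost, which raises the question of how good any refinement of this design can be.

Existing work mainly measures the cost of limited *information*. The authors in [4] use competitive ratios for design with limited model knowledge. The authors in [5] prove that the loss of a truncated linear quadratic regulator (LQR) decays exponentially with the communication radius, and [6] obtains related bounds through system level synthesis. Both assume limited graph growth. For networked online optimization, [7] gives upper and lower bounds that match up to a constant factor in the radius. These works allow coupled dynamics or time-varying costs, which we do not treat. Closest to our question are localized closed-loop responses [8]. The authors in [9] give conditions under which localized MPC loses nothing, and observe that the zero pattern of the initial state matters.

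An egoistic certificate does not limit information. The controller may be nonlinear and may know every model and state, so indistinguishability arguments do not apply. To our knowledge, the price of such a certificate has not been determined. For unconstrained linear agents and disturbance-free costs, the contributions are as follows.

i) For each stabilizable model shared by all agents, an egoistic certificate removes the entire worst-case benefit of communication (Theorem 1). The lower bound covers the algorithm of [3] with any trigger rule and horizon rule. It extends to smooth nonlinear agents with stabilizable linearization (Corollary 1).

ii) Large losses require large networks. For $M$ identical agents the worst loss is exactly $M$ (Theorem 2), whereas two agents without communication can lose an arbitrarily large factor.

iii) For $h$-hop certificates, we find the exact loss over the worst identical and heterogeneous models, with matching algorithms and no graph growth condition (Theorem 3). For fixed $h$ and large $q$, the two losses are asymptotic to $\sqrt q/(8h+4)$ and $q/(2h+2)^2$.

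*Notations:* $\|x\|_Q^2=x^TQx$, and matrix inequalities are in the semidefinite order. $\mathcal L_F$ and $\phi_F$ are the principal submatrix and subvector indexed by $F$. $T_h$ and $U_h$ are the Chebyshev polynomials of the first and second kind. For $q>0$, put

$$\kappa=1+q,\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \mathcal R(\delta)=\Big(\frac{1+\delta}{1-\delta}\Big)^2 .$$

## 2 Preliminaries and Problem Statements

### 2.1 System Definition

Agent $i\in\{1,\dots,M\}$ obeys

$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+\omega_i(k),\qquad x_i(0)=\xi_i\in\mathbb R^n .$$

A run is *nominal* if all $\omega_i$ vanish. The graph is undirected and connected, with weights $w_{ij}\ge0$ and Laplacian $\mathcal L$. Let $\mathbb G_q$ be the set of such graphs, of any size, with $\mathcal L\le qI$. The egoistic and team costs are

$$J_i^s=\sum_{k\ge0}\big(\|x_i(k)\|_{Q_i}^2+\|u_i(k)\|_{R_i}^2\big),\qquad J=\sum_iJ_i^s+\sum_{i<j}w_{ij}\sum_{k\ge0}\|x_i(k)-x_j(k)\|_S^2 .$$

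Thus $J$ accumulates the stage costs of [3] with $Q_{ij}=w_{ij}S/2$.

**Assumption 1.** Each $(A_i,B_i)$ is stabilizable, $Q_i>0$, $R_i>0$ and $0\le S\le Q_i$.

This assumption holds throughout. Its last inequality only normalizes the weights. The agents are *identical* if $(A_i,B_i,Q_i,R_i)=(A,B,Q,R)$ for all $i$.

The square-summable nominal trajectories $z_i=(x_i(k),u_i(k))_{k\ge0}$ form a Hilbert space $\mathcal H_i$ with $\|z_i\|^2=J_i^s$. Put $C_iz_i=(S^{1/2}x_i(k))_{k\ge0}$, so that $\|C_i\|\le1$. With $\mathbf C=\operatorname{diag}(C_i)$, every graph in $\mathbb G_q$ gives

$$J(z)=\langle z,(I+qG)z\rangle,\qquad G=q^{-1}\mathbf C^*(\mathcal L\otimes I)\mathbf C,\qquad 0\le G\le I. \tag{1}$$

### 2.2 Problem Formulation

Let $J^\star(\xi)$ be the minimum nominal team cost. If $\xi$ vanishes outside a set $F$ of agents, let $J_F^\star(\xi)$ be the minimum subject to $z_i=0$ for $i\notin F$.

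A *controller* is any rule that assigns a nominal closed-loop run to each $\xi$. Its *ratio* is $\sup_{\xi\ne0}J/J^\star(\xi)$. It is *message-free* if each $z_i$ depends only on $\xi_i$.

**Definition 1.** A controller is *$h$-egoistic* if, in nominal runs, $x_i(k)=0$ for all $k$ whenever $\xi_j=0$ for all $j$ within $h$ hops of $i$. It has a *quadratic $h$-hop certificate* if $J_i^s\le c\sum_{\operatorname{dist}(i,j)\le h}\|\xi_j\|^2$ for some $c$ and all $i,\xi$.

The second property implies the first. Our lower bounds need only the first, and our controllers have the second. Any controller under which a positive definite function of each agent's own state never increases is 0-egoistic.

**Proposition 1.** Algorithm 1 of [3] is 0-egoistic for all choices of its parameters. If its switch to the terminal controller is removed and its design disturbance bounds $\eta_i$ are zero, it is 1-egoistic.

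*Proof.* An agent at the origin lies in its terminal region and applies $K_ix_i=0$. This proves the first claim.

For the second, suppose that agent $i$ and its neighbors start at zero. Its first optimization presumes that the neighbors stay there, so the zero input is the unique minimizer. The slack terms in the stability constraint $J_i^s\le\gamma_i$ of [3] vanish when $\eta_i=0$. By induction, $\gamma_i=0$ at every later trigger, which forces the zero input. ∎

The *price* of a class of controllers on a family of networks is

$$\sup_{\text{network}}\ \inf_{\text{controller in the class}}\ \sup_{\xi\ne0}\ \frac{J}{J^\star(\xi)} .$$

A lower bound on the price therefore applies even to controllers tailored to the network.

## 3 DMPC Algorithm with Egoistic Certificates

### 3.1 Local Optimization Problem

Consider identical agents and drop the index $i$. For $\lambda\ge0$, define $J_\lambda(z)=\|z\|^2+\lambda\|Cz\|^2$. Its minimizer from the initial state $y$ is an LQR trajectory $\Phi_\lambda y$. The minimum is $p_y(\lambda)=y^TP(\lambda)y$, where $P(\lambda)$ is the stabilizing Riccati solution for $(A,B,Q+\lambda S,R)$. The function $p_y$ is continuous, and it is concave as a minimum of affine functions.

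We use the standard modal decomposition (cf. [10]).

**Lemma 1.** Let the agents be identical, and let $o^l$ be orthonormal eigenvectors of $\mathcal L_F$ with eigenvalues $\mu_l$. If $z$ and $\xi$ vanish outside $F$, then

$$J(z)=\sum_lJ_{\mu_l}(\tilde z_l),\qquad J_F^\star(\xi)=\sum_l\tilde\xi_l^TP(\mu_l)\tilde\xi_l ,$$

where $\tilde z_l=\sum_io^l_iz_i$ and $\tilde\xi_l=\sum_io^l_i\xi_i$. In particular, $J_F^\star(\phi\otimes y)=\phi_F^Tp_y(\mathcal L_F)\phi_F$.

*Proof.* This orthogonal change of variables preserves the dynamics and $\sum_i\|z_i\|^2$, and diagonalizes the coupling. Each mode is then minimized separately. ∎

Call a linear map $\Phi:\mathbb R^n\to\mathcal H$ *admissible* if $\Phi y$ starts at $y$ for every $y$. The following convex problem involves only one agent's model:

$$\mathcal P:\quad\min_{r,\ \Phi\text{ admissible}}r\quad\text{s.t.}\quad J_0(\Phi y)\le r\,p_y(0),\quad J_q(\Phi y)\le r\,p_y(q)\quad\text{for all }y .$$

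Lemma 2 will show that it has a solution, with value

$$\rho(q)=\max_{0\le\alpha\le1}\ \max_{y\ne0}\ \frac{y^TP(\alpha q)y}{y^T[(1-\alpha)P(0)+\alpha P(q)]y}. \tag{2}$$

### 3.2 Information Aggregation

Each agent forms one of three infinite-horizon plans. All messages are exchanged before the first input is applied.

*Plan A (identical agents, no messages).* Take $z_i=\Phi\xi_i$, where $\Phi$ solves $\mathcal P$.

*Plan B (identical agents, $h$ rounds).* Let

$$\Theta(\lambda)=T_{h+1}(1-2\lambda/q)-\beta\,T_h(1-2\lambda/q).$$

This polynomial alternates in sign at the $h+2$ extremal points of its first term. Hence it has simple zeros $\lambda_0,\dots,\lambda_h\in(0,q)$. With the Lagrange basis $\ell_0,\dots,\ell_h$ at these nodes, take

$$z_i=\sum_{l=0}^h\Phi_{\lambda_l}\sum_j[\ell_l(\mathcal L)]_{ij}\,\xi_j .$$

This requires $h$ multiplications by $\mathcal L$. The plan starts at $\xi_i$ because $\sum_l\ell_l=1$.

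*Plan C (heterogeneous agents, $h$ rounds).* Let $z^0$ collect the agents' individual LQR trajectories. Let $\Pi$ be the orthogonal projector onto the trajectories with zero initial state. It acts agent by agent, and $\Pi z^0=0$. Take

$$z=z^0-f(\Pi G\Pi)\,\Pi Gz^0,\qquad f(\theta)=\frac{q}{1+q\theta}\Big(1-\frac{U_h(1-2\theta)}{U_h(1+2/q)}\Big).$$

Here $f$ is a polynomial of degree $h-1$, and $f=0$ for $h=0$. Each of the $h$ multiplications by $G$ is one exchange of predicted trajectories between neighbors.

### 3.3 Triggered Implementation

Fix $K_i$ such that $A_i+B_iK_i$ is Schur.

**Algorithm 1** (agent $i$).

1. Form $z_i=(\hat x_i,\hat u_i)$ by Plan A, B or C.
2. Choose trigger instants $0=k^0<k^1<\cdots$ by any local rule whose gaps are at most some $H<\infty$.
3. At $k^t$, measure $e=x_i(k^t)-\hat x_i(k^t)$. For $k^t\le k<k^{t+1}$, apply $u_i(k)=\hat u_i(k)+K_i(A_i+B_iK_i)^{k-k^t}e$.

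A nominal run coincides with the plan, whatever the trigger instants.

**Remark 1.** The approximation tools are classical. $\Theta$ is a Bernstein–Szegő polynomial [11], and Plan C is a variant of Chebyshev iteration [12]. Related estimates for matrix Markov functions appear in [13].

## 4 Analysis

### 4.1 Egoistic and Message-Free Control

We begin with two lemmas. The first uses a simultaneous diagonalization argument akin to the two-term decomposition of bilinear forms in [14].

**Lemma 2.** Problem $\mathcal P$ has a solution, and its value is $\rho(q)$.

*Proof.* Since $J_{\alpha q}=(1-\alpha)J_0+\alpha J_q$, every feasible $r$ is at least $\rho=\rho(q)$.

Let $\mathcal K$ consist of the pairs $(Y_0,Y_1)$ of symmetric matrices for which some admissible $\Phi$ satisfies $J_0(\Phi y)\le y^TY_0y$ and $J_q(\Phi y)\le y^TY_1y$ for all $y$. This set is convex. It is also closed: along a convergent sequence of pairs, the maps $\Phi$ are bounded, and a weak limit point is admissible and satisfies the limiting inequalities.

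Suppose that $(\rho P(0),\rho P(q))\notin\mathcal K$. Strict separation gives symmetric $X_0,X_1$ with

$$\inf_{\mathcal K}\operatorname{tr}(X_0Y_0+X_1Y_1)>\rho\operatorname{tr}\big(X_0P(0)+X_1P(q)\big). \tag{3}$$

Both are positive semidefinite, because $\mathcal K$ is upward closed. Write $X_0+X_1=EE^T$ with $E$ of full column rank. Then $X_1=E\Delta E^T$ with $0\le\Delta\le I$. Diagonalizing $\Delta$ gives linearly independent $y_l$ and numbers $\alpha_l\in[0,1]$ such that

$$X_0=\sum_l(1-\alpha_l)y_ly_l^T,\qquad X_1=\sum_l\alpha_ly_ly_l^T .$$

By independence, some admissible $\Phi$ satisfies $\Phi y_l=\Phi_{\alpha_lq}y_l$ for all $l$. Take $Y_0,Y_1$ to be the matrices of the forms $J_0(\Phi\,\cdot)$ and $J_q(\Phi\,\cdot)$. Then

$$\operatorname{tr}(X_0Y_0+X_1Y_1)=\sum_lp_{y_l}(\alpha_lq)\le\rho\sum_l\big[(1-\alpha_l)p_{y_l}(0)+\alpha_lp_{y_l}(q)\big],$$

which contradicts (3). ∎

For $h\ge0$ and rational $\alpha\in(0,1)$, we construct a graph $\mathcal G_{h,\alpha}$ with layers $V_0,\dots,V_{h+1}$. A vertex of $V_l$ has total weight $w_l^+$ towards $V_{l+1}$ and $w_l^-$ towards $V_{l-1}$. Set $w_0^+=\alpha q$. For $h=0$, set $w_1^-=(1-\alpha)q$. For $h\ge1$, set

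$$w_1^-=\tfrac{(1-\alpha)q}2,\qquad w_l^+=\tfrac q4\ \ (1\le l\le h),\qquad w_l^-=\tfrac q4\ \ (2\le l\le h),\qquad w_{h+1}^-=\tfrac q2 .$$

Choose integer layer sizes with $|V_l|w_l^+=|V_{l+1}|w_{l+1}^-$, and join consecutive layers completely with weight $w_l^+/|V_{l+1}|$. Let $\phi$ be the indicator of $V_0$, normalized to unit length, and let $F=V_0\cup\dots\cup V_h$.

From $\xi=\phi\otimes y$, an $h$-egoistic controller keeps the last layer at the origin. Nonzero inputs on that layer only add cost, so

$$J\ge J_F^\star(\phi\otimes y). \tag{4}$$

**Lemma 3.** The largest Laplacian eigenvalue of $\mathcal G_{h,\alpha}$ is $q$. For $\sigma>0$, put

$$\gamma=\frac\alpha{1-\alpha},\quad\tau=\sqrt{\frac\sigma{\sigma+q}},\quad\zeta=\frac{1-\tau}{1+\tau},\quad b=\frac{1+\zeta^{2h+1}}{1-\zeta^{2h+1}},\quad\Gamma(Z)=\frac{1+Z}{\sigma+(\sigma+q)Z}.$$

Then

$$\phi^T(\sigma I+\mathcal L)^{-1}\phi=\Gamma(\gamma\tau/b),\qquad\phi_F^T(\sigma I+\mathcal L_F)^{-1}\phi_F=\Gamma(\gamma\tau b).$$

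Both resolvent vectors are constant on each layer.

*Proof.* The graph is bipartite, so $\mathcal L$ is similar to its entrywise absolute value. That matrix has a positive eigenvector with eigenvalue $q$, equal to $\gamma$ on $V_0$ and to $1$ elsewhere. The Perron–Frobenius theorem gives the first claim.

Let $e_l=\zeta^l\pm\zeta^{2h+2-l}$. Since $\zeta+\zeta^{-1}=2+4\sigma/q$,

$$\sigma e_l+\tfrac q4(2e_l-e_{l-1}-e_{l+1})=0 .$$

The plus sign gives $e_{h+2}=e_h$ and is used for $\mathcal L$. The minus sign gives $e_{h+1}=0$ and is used for $\mathcal L_F$.

Put $m=(e_0+e_1)/2$ and $d=(e_0-e_1)/2$. Define a vector that is constant on layers by $v_0=m+\gamma d$ and $v_l=e_l$ for $l\ge1$. Then $v_0-v_1=d/(1-\alpha)$. The recurrence shows that $(\sigma I+\mathcal L)v$ vanishes on layers $1,\dots,h$, and also on layer $h+1$ for the plus sign. On $V_0$ it equals $\sigma v_0+q\gamma d$.

The required quadratic form is therefore $v_0/(\sigma v_0+q\gamma d)=\Gamma(\gamma d/m)$. Finally, $d/m=\tau b^{\mp1}$. ∎

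**Theorem 1.** Fix any model satisfying Assumption 1, shared by all agents. On $\mathbb G_q$, the price of 0-egoistic controllers and the price of message-free controllers both equal $\rho(q)$. Plan A belongs to both classes and has ratio at most $\rho(q)$ on every graph in $\mathbb G_q$.

*Proof.* *Upper bound.* The function $J_\lambda(\Phi y)$ is affine in $\lambda$, and $p_y$ is concave. Lemma 2 thus gives $J_\lambda(\Phi y)\le\rho(q)p_y(\lambda)$ on all of $[0,q]$. Under Plan A, mode $l$ follows $\Phi\tilde\xi_l$. Summing over the modes in Lemma 1 yields $J\le\rho(q)J^\star$.

*Lower bound for 0-egoistic controllers.* On $\mathcal G_{0,\alpha}$ we have $\mathcal L_F=\alpha qI$. The vectors that are constant on both layers form an invariant plane of $\mathcal L$, with eigenvalues $0$ and $q$. Since $\phi^T\mathcal L\phi=\alpha q$, the squared components of $\phi$ in this plane are $1-\alpha$ and $\alpha$. By (4) and Lemma 1,

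$$\frac J{J^\star}\ge\frac{p_y(\alpha q)}{(1-\alpha)p_y(0)+\alpha p_y(q)}. \tag{5}$$

The supremum over $y$ and rational $\alpha$ is $\rho(q)$.

*Lower bound for message-free controllers.* Join two agents by an edge of weight $q/2$. Suppose that rules $z_i=\Psi_i(\xi_i)$ have finite ratio $r$. The trajectory

$$z=\tfrac14\big[\Psi_1(y)-\Psi_1(-y)+\Psi_2(y)-\Psi_2(-y)\big]$$

starts at $y$. The team cost is convex, even, and invariant under exchanging the agents. Averaging the runs from $\pm(y,y)$ under these symmetries gives $J(z,z)\le2r\,p_y(0)$. The runs from $\pm(y,-y)$ likewise give $J(z,-z)\le2r\,p_y(q)$.

The left sides equal $2J_0(z)$ and $2J_q(z)$. Hence $p_y(\alpha q)\le J_{\alpha q}(z)\le r[(1-\alpha)p_y(0)+\alpha p_y(q)]$, and $r\ge\rho(q)$. ∎

**Corollary 1.** Let identical agents obey $x^+=f(x,u)$, where $f(0,0)=0$ and $f$ is continuously differentiable near the origin. Suppose that the linearization satisfies Assumption 1 and that the state and input constraint sets are neighborhoods of the origin. On $\mathbb G_q$, the price of 0-egoistic controllers defined near the origin is at least $\rho(q)$, computed from the linearization.

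*Proof.* Start from $\varepsilon\xi$ on $\mathcal G_{0,\alpha}$, with $\xi=\phi\otimes y$, and let $\varepsilon\to0$. The centralized LQR feedback is locally exponentially stabilizing, and it is feasible for small $\varepsilon$. By dominated convergence its cost is $\varepsilon^2(J^\star(\xi)+o(1))$, where $J^\star$ refers to the linearization.

Consider any sequence along which the egoistic controller's $J/\varepsilon^2$ has a finite limit. Its trajectories divided by $\varepsilon$ are bounded in $\ell_2$, so a subsequence converges at every time step. The limit obeys the linearized dynamics, starts at $\xi$, and has zero state on $V_1$. By Fatou's lemma, $\lim J/\varepsilon^2\ge J_F^\star(\xi)$. Thus (5) holds in the limit. ∎

**Remark 2.** The linear lower bounds do not depend on initial states being exactly zero. Under a quadratic certificate, or the terminal switch of [3] when $h=0$, the last layer has $\|z_i\|\to0$ as $\xi'\to\xi$. Replace those trajectories by zero, and correct the other initial states by adding LQR trajectories. This changes $\sqrt J$ by $o(1)$. Hence (4) holds, up to any prescribed error, on a neighborhood of $\xi$.

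### 4.2 Dependence on the Number of Agents

The next lemma is a Löwner-type integral representation (cf. [15]).

**Lemma 4.** Let $\mathcal H^0$ be a closed subspace of a real Hilbert space, with projector $\Pi$. Let $z^0\perp\mathcal H^0$ and $0\le G\le I$. Put $D=\Pi G|_{\mathcal H^0}$ and $g=\Pi Gz^0$, and let $\nu$ be the spectral measure of $D$ at $g$. Then $\nu$ is carried by $(0,1)$. There are $c_0,c_1\ge0$ such that, for all $\lambda\ge0$, the minimum of $\langle z,(I+\lambda G)z\rangle$ over $z^0+\mathcal H^0$ is

$$c_0+c_1(1+\lambda)+\int\frac{1+\lambda}{\theta(1-\theta)(1+\lambda\theta)}\,d\nu(\theta). \tag{6}$$

The minimizer is $z^0-\lambda(I+\lambda D)^{-1}g$. For continuous $f$, the cost of $z^0-f(D)g$ is at most the minimum multiplied by

$$1+\sup_{0<\theta<1}\frac{\theta(1-\theta)}{1+\lambda}\big[\lambda-(1+\lambda\theta)f(\theta)\big]^2. \tag{7}$$

*Proof.* Evaluate the nonnegative form of $G+\varepsilon\Pi$ at $z^0-(D+\varepsilon I)^{-1}g$ and let $\varepsilon\downarrow0$. Then repeat the argument with $I-G$ in place of $G$. This gives

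$$c_1:=\langle z^0,Gz^0\rangle-\int\frac{d\nu}\theta\ge0,\qquad c_0:=\langle z^0,(I-G)z^0\rangle-\int\frac{d\nu}{1-\theta}\ge0 .$$

In particular, $\nu$ has no atoms at $0$ or $1$. Completing the square gives the stated minimizer and the minimum

$$c_0+c_1(1+\lambda)+\int\Big[\frac1{1-\theta}+\frac{1+\lambda}\theta-\frac{\lambda^2}{1+\lambda\theta}\Big]d\nu ,$$

which equals (6). The excess cost of $z^0-f(D)g$ is $\int[\lambda-(1+\lambda\theta)f]^2(1+\lambda\theta)^{-1}d\nu$. Comparing this integrand with that of (6) proves (7). ∎

The remaining lower bounds use the model

$$A=\begin{bmatrix}0&1/\varepsilon\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=S=I,\quad R=t>0,\quad y=\begin{bmatrix}0\\\varepsilon\end{bmatrix}. \tag{8}$$

After one step the state is $(1+u(0),0)^T$, and zero input then takes it to the origin. Hence

$$p_y(\lambda)=\varepsilon^2(1+\lambda)+\frac{t(1+\lambda)}{1+\lambda+t}. \tag{9}$$

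**Theorem 2.** Fix $M\ge2$. Over all networks of $M$ identical agents, with any model satisfying Assumption 1 and arbitrarily large weights, the price of 0-egoistic controllers is exactly $M$. The price is the same if a quadratic 0-hop certificate is required.

*Proof.* *Lower bound.* The graph $\mathcal G_{0,1/M}$ can be taken to be a star on $M$ vertices. Substitute (9) into (5), let $\varepsilon\to0$, and then let $q\to\infty$ with $t=\sqrt q$. The quantities $p_y(0)/t$, $p_y(q/M)/t$ and $p_y(q)/t$ tend to $0$, $1$ and $1$. The ratio therefore tends to $M$.

*Upper bound.* We first prove that, for every proper subset $F$ of agents and every $\xi$ vanishing outside $F$,

$$J_F^\star(\xi)\le M\,J^\star(\xi). \tag{10}$$

Apply Lemma 4 to one agent, with $G=C^*C$ and $z^0=\Phi_0y$. The quantities $c_0,c_1,\nu$ are nonnegative and quadratic in $y$. Thus

$$P(\lambda)=\int_{[0,1]}k_\theta(\lambda)\,dN(\theta),\qquad k_\theta(\lambda)=\frac{1+\lambda}{1+\lambda\theta},$$

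for a positive semidefinite matrix measure $N$. By Lemma 1, $J_F^\star$ is the quadratic form of $\int k_\theta(\mathcal L_F)\otimes dN$. It suffices to show that $k_\theta(\mathcal L_F)\le M[k_\theta(\mathcal L)]_F$.

This is immediate for $\theta\in\{0,1\}$. Otherwise put $t=(1-\theta)/\theta$. For $\psi\in\mathbb R^M$ supported on $F$,

$$(1-\theta)\,\psi^Tk_\theta(\mathcal L)\psi=\min_v\big\{t\|v-\psi\|^2+\|v\|^2+v^T\mathcal Lv\big\}.$$

Restricting $v$ to be supported on $F$ gives the corresponding form of $\mathcal L_F$.

Given $v$, let $\mu=\max_{j\notin F}|v_j|$ and $v_i'=\operatorname{sgn}(v_i)\max\{|v_i|-\mu,0\}$. Then $v'$ is supported on $F$, and neither of the last two terms increases. By the triangle and Cauchy–Schwarz inequalities,

$$\|v'-\psi\|\le\|(v-\psi)_F\|+\sqrt{|F|}\,\mu\le\sqrt{1+|F|}\,\|v-\psi\| .$$

Since $1+|F|\le M$, this proves (10).

Now fix the network and a small $\delta>0$. Given $\xi$, let $F=\{i:\|\xi_i\|\ge\delta\|\xi\|\}$, and obtain $\xi'$ by setting the other components to zero. The agents in $F$ follow the minimizer defining $J_F^\star(\xi')$, and the others use their individual LQR.

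Both $\sqrt J$ and $\sqrt{J^\star}$ are norms, and $\|\xi-\xi'\|\le\sqrt M\delta\|\xi\|$. Hence (10) gives $\sqrt J\le(\sqrt M+O(\delta))\sqrt{J^\star(\xi)}$, uniformly in $\xi$. For $i\in F$ we have $J_i^s\le J\le c\|\xi\|^2\le c\delta^{-2}\|\xi_i\|^2$. The other agents have the certificate of their LQR. Let $\delta\to0$. ∎

### 4.3 Certificates over Several Hops

**Theorem 3.** Let $h\ge0$. Over all graphs in $\mathbb G_q$ and all models satisfying Assumption 1, the price of $h$-egoistic controllers is as follows.

i) For identical agents, it is

$$\rho_h^{\rm id}=\max_{0\le\zeta\le\beta}\mathcal R(\delta_h(\zeta)),\qquad\delta_h(\zeta)=\zeta^{2h+1}\frac{\beta-\zeta}{1-\beta\zeta}.$$

ii) For heterogeneous agents, it is $\rho_h^{\rm het}=\mathcal R(\beta^{2h+2})$.

Plans B and C, respectively, guarantee these ratios with $h$ rounds of messages.

*Proof.* Both lower bounds use the identity

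$$\frac{1+ab}{1+b/a}\cdot\frac{1+1/(ab)}{1+a/b}=\Big(\frac{1+ab}{a+b}\Big)^2=\mathcal R\Big(\frac{a-1}{a+1}\cdot\frac{b-1}{b+1}\Big). \tag{11}$$

*Lower bound in i).* Use model (8) on $\mathcal G_{h,\alpha}$ and let $\varepsilon\to0$. With $\sigma=1+t$, we have $p_y(\lambda)/t\to1-t/(\sigma+\lambda)$. By Lemmas 1 and 3, $J_F^\star/t$ and $J^\star/t$ tend to

$$1-t\,\Gamma(Z)=\frac{1+\kappa Z}{\sigma(1+Z/\tau^2)}$$

at $Z=\gamma\tau b$ and $Z=\gamma\tau/b$, respectively.

Let $\gamma\to\kappa^{-1/2}$ through rational values. The quotient tends to (11) with $a=\sqrt\kappa\,\tau$. Here

$$\frac{a-1}{a+1}=\frac{\beta-\zeta}{1-\beta\zeta},\qquad\frac{b-1}{b+1}=\zeta^{2h+1}.$$

As $t$ ranges over $(0,\infty)$, $\zeta$ ranges over $(0,\beta)$. Now (4) gives the bound.

*Lower bound in ii).* Use (8) on $\mathcal G_{h,1/2}$, but set $B_i=0$ on $V_0$. These agents remain stabilizable because $A$ is nilpotent.

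As $\varepsilon,t\to0$, $J^\star$ tends to the minimum of $v^T(I+\mathcal L)v$ subject to $v=\phi$ on $V_0$. A multiple of the resolvent vector in Lemma 3, with $\sigma=1$, satisfies this constraint and is stationary in the free coordinates. The minimum is therefore $1/\Gamma(\tau/b)$. In the same way, $J_F^\star\to1/\Gamma(\tau b)$.

Here $\tau=\kappa^{-1/2}$, $\zeta=\beta$ and $1/\Gamma(Z)=(1+\kappa Z)/(1+Z)$. The quotient is (11) with $a=\sqrt\kappa$, which equals $\mathcal R(\beta^{2h+2})$.

*Upper bound in i).* Under Plan B, a mode with eigenvalue $\lambda\in[0,q]$ and initial state $y$ follows $\sum_l\ell_l(\lambda)\Phi_{\lambda_l}y$. Apply Lemma 4 with $G=C^*C$ and $z^0=\Phi_0y$. This trajectory is $z^0-f(D)g$, where

$$f(\theta)=\sum_l\ell_l(\lambda)\frac{\lambda_l}{1+\lambda_l\theta}.$$

As a polynomial in $\lambda$, the bracket in (7) has degree at most $h+1$. It vanishes at every $\lambda_l$ and equals $-1/\theta$ at $\lambda=-1/\theta$. Hence it equals $-\Theta(\lambda)/[\theta\,\Theta(-1/\theta)]$.

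Since $q=4\beta/(1-\beta)^2$, we have

$$1+\beta^2-2\beta(1-2\lambda/q)=(1-\beta)^2(1+\lambda). \tag{12}$$

Writing $1-2\lambda/q=\cos\varphi$ gives $\Theta(\lambda)=\operatorname{Re}[e^{\mathrm ih\varphi}(e^{\mathrm i\varphi}-\beta)]$. By (12), $\Theta(\lambda)^2\le(1-\beta)^2(1+\lambda)$ on $[0,q]$.

For $\theta\in(0,1)$, define $\zeta\in(0,\beta)$ by $1+2/(q\theta)=(\zeta+\zeta^{-1})/2$. Identity (12) at $\lambda=-1/\theta$ and the formula $2T_h((\zeta+\zeta^{-1})/2)=\zeta^h+\zeta^{-h}$ give

$$(1-\beta)^2\frac{1-\theta}\theta=\frac{(\beta-\zeta)(1-\beta\zeta)}\zeta,\qquad2\Theta(-1/\theta)=\frac{(1-\beta\zeta)(1-\delta_h(\zeta))}{\zeta^{h+1}}.$$

The expression under the supremum in (7) is thus at most $4\delta_h/(1-\delta_h)^2=\mathcal R(\delta_h)-1$. Summing over the modes proves the bound.

*Upper bound in ii).* Apply Lemma 4 to the whole network, with $G$ from (1) and $\lambda=q$. For Plan C, the bracket in (7) is $qU_h(1-2\theta)/U_h(1+2/q)$.

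On $[0,1]$ we have $4\theta(1-\theta)U_h(1-2\theta)^2\le1$. With $\vartheta=-\ln\beta$, we also have $\cosh\vartheta=1+2/q$ and $\sinh^2\vartheta=4\kappa/q^2$. The ratio is therefore at most

$$1+\frac{q^2}{4\kappa\,U_h(\cosh\vartheta)^2}=1+\frac1{\sinh^2((h+1)\vartheta)}=\mathcal R(\beta^{2h+2}).$$

In both plans, $z_i$ is a linear function of the initial states within $h$ hops, so they are $h$-egoistic. ∎

**Remark 3.** For $h=0$, the two prices are $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$ and $(\kappa+1)^2/(4\kappa)$. The first equals the supremum of $\rho(q)$ over models, so $\rho(q)$ can be arbitrarily large. Two message-free agents already pay $\rho(q)$, while two egoistic agents can approach ratio 2. The equality in Theorem 1 thus concerns the worst graph, and can fail on a given graph.

**Remark 4.** For fixed $h$ and $q\to\infty$, we have $\vartheta\sim2/\sqrt q$, so $\rho_h^{\rm het}\sim q/(2h+2)^2$. In (11), $(1+ab)/(a+b)=(1/a+1/b)^{-1}+O(1)$. With $1/a=1/(\sqrt\kappa\tau)$ and $1/b\sim(2h+1)\tau$ as $\tau\to0$, optimizing over $\tau$ gives $\rho_h^{\rm id}\sim\sqrt q/(8h+4)$. Hence no fixed certificate radius keeps the loss bounded as the coupling grows.

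### 4.4 Stability

**Proposition 2.** Run Algorithm 1 on a graph in $\mathbb G_q$. Let $r$ be the ratio guaranteed above for its plan, with $h=0$ for Plan A. In nominal runs, each agent's remaining egoistic cost decreases by exactly its stage cost, and

$$J_i^s\le r\kappa\sum_{\operatorname{dist}(i,j)\le h}\xi_j^TP_j\xi_j ,$$

where $P_j$ is agent $j$'s individual LQR value matrix. If $\|\omega_i(k)\|\le\eta_i$, then $\|x_i(k)-\hat x_i(k)\|\le c_i\eta_i$ and $\hat x_i(k)\to0$. The constant $c_i$ depends only on $A_i,B_i,K_i,H$.

*Proof.* A nominal run follows the square-summable plan, which gives the decrease and $\hat x_i(k)\to0$. Setting the initial states beyond $h$ hops to zero leaves $z_i$ unchanged. For that initial condition, $J_i^s\le J\le rJ^\star\le r\kappa\|z^0\|^2$ by (1), which is the stated bound.

Let $e=x_i-\hat x_i$ and $A_K=A_i+B_iK_i$. For $k^t\le k\le k^{t+1}$,

$$e(k)=A_K^{k-k^t}e(k^t)+\sum_{j=k^t}^{k-1}A_i^{k-1-j}\omega_i(j).$$

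Since $e(0)=0$, $e(k)$ is a sum over $j<k$ of terms $A_K^{k-1-j-l}A_i^l\omega_i(j)$, each with some $0\le l<H$. As $A_K$ is Schur, the norms of these coefficients have a uniformly bounded sum. ∎

## 5 Illustrative Example

Take $x_i(k+1)=x_i(k)+0.1u_i(k)$, with $Q=S=R=1$ and $q=80$. With $s=1+\lambda$, the Riccati solution is $P(\lambda)=(s+\sqrt{s^2+400s})/2$. Thus $P(0)\approx10.5125$, $P(80/13)\approx30.5617$ and $P(80)\approx139.1927$.

(i) *Egoistic control.* Place 13 agents on a star with edge weights $80/13$. The hub starts at zero and the leaves share a nonzero state. By (5), every 0-egoistic controller, including that of [3], incurs at least $1.497$ times the centralized cost.

(ii) *No communication.* The law $u_i=-2.35x_i$ has modal cost $(s+5.5225)/0.414775$. Its ratios at $\lambda=0$ and $\lambda=80$ are about $1.4959$ and $1.4986$. By concavity of $P$, its ratio is below $1.499$ on every graph in $\mathbb G_{80}$.

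(iii) *Wider certificates.* For the worst models at $q=80$, Theorem 3 gives the following rounded prices.

| Certificate radius $h$ | 0 | 1 | 2 | 5 |
|---|---|---|---|---|
| Identical agents | 2.78 | 1.41 | 1.17 | 1.02 |
| Heterogeneous agents | 20.75 | 5.70 | 2.93 | 1.32 |

## 6 Conclusions

For unconstrained identical linear agents, no choice of triggers, horizons or messages gives a 0-egoistic controller a better nominal guarantee over $\mathbb G_q$ than a controller that never communicates. A better guarantee requires a stability condition that lets a resting agent move on behalf of others. Theorem 3 states exactly what each additional hop of this freedom is worth for the worst models.

The exact price for a fixed model when $h\ge1$ remains open. So do matching upper bounds for nonlinear agents and for active constraints.
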